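# A Short Convergence Proof for the Gradient Approximation Method in Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient approximation method of Xu and Zhu is a line search method for bilevel problems with a constrained, strongly convex lower level. Their convergence theorem has four parts. We show that the last two are false as printed, and give a short, self-contained proof of the corrected theorem under the original assumptions. The first two parts hold unchanged. The third holds with the algorithm's approximate subdifferential in place of the Clarke subdifferential. The fourth, Clarke stationarity of every limit point, holds in full if the algorithm uses only those active sets that occur on an open subset of the current ball. For the unmodified algorithm we prove a weaker stationarity condition, which is sharp for the implemented version. The proof rests on the KKT theorem and the implicit function theorem, and imports no sensitivity theory.

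## 1 Introduction

Xu and Zhu [XZ] study the problem

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x)=f(x,y^*(x)),\qquad
y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}\{g(x,y):p(x,y)\le0,\ q(x,y)=0\}. \tag{1}
$$

The function $\Phi$ can have kinks where the active constraints change. At an iterate $x^k$, their method computes one gradient for each candidate active set in a ball of radius $\epsilon_k$, and finds the shortest vector in the convex hull of these gradients. If this vector is longer than a target $\nu_k$, the method performs a line search. Otherwise it reduces $\epsilon_k$ and $\nu_k$.

Their main result [XZ, Theorem 3] supposes Assumptions 1–3 below, a lower bound on $\Phi$, and zero termination tolerances. It asserts that

- (i) every line search succeeds;
- (ii) $\nu_k\to0$ and $\epsilon_k\to0$;
- (iii) $\liminf_k d(0,\bar\partial\Phi(x^k))=0$;
- (iv) $0\in\bar\partial\Phi(\bar x)$ at every limit point $\bar x$.

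The argument in [XZ] imports two sensitivity theorems and a formula for the generalized Jacobian of $y^*$. It then computes directional derivatives, compares the computed gradients with the $\epsilon$-subdifferential in both directions, and expands $\Phi$ to second order.

**Contributions.** The printed statement cannot be proved, because (iii) and (iv) are false (Section 5). We prove the following under the same hypotheses.

(a) Parts (i) and (ii) hold as printed. This covers both the exact index sets analyzed in [XZ] and the estimated ones used in its implementation.

(b) Part (iii) holds for the convex hull that the algorithm computes.

(c) Part (iv) holds as printed once candidate active sets that occupy no open subset of the ball are discarded. Without this change, limit points satisfy a weaker condition. That condition is Clarke stationarity under a rank condition, and also whenever at most one active constraint has a zero multiplier.

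The simplification is to compare the computed gradients with the subdifferential at one fixed point $\bar x$, instead of on a moving ball. Two one-sided inclusions then suffice, and both follow from continuity. The first gives a descent estimate that proves (i)–(iii). The second identifies the limit in (iv). We need no directional derivatives and no error rates. We also avoid second derivatives of $\Phi$, which the assumptions do not provide.

**Related Works.** The outer loop comes from gradient sampling [BLO, Ki]. Our summability and trapping arguments are those of Kiwiel [Ki], also used in [XZ], with two cases merged into one. Piecewise smoothness of $y^*$ is classical [Ko, RD]. Essentially active pieces and formula (5) belong to the theory presented by Scholtes [S], and manifold sampling [LMZ] also builds directions from such pieces. Rank conditions like that of Proposition 3 are known from work on the generalized Jacobian of $y^*$ [DV]. We claim no novelty for these ingredients, and we prove each one that we use.

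Paper [KPWZS] obtains Goldstein stationarity under linear constraints, and paper [SR] applies gradient sampling to a regularized problem. Paper [YJY] shows that a penalty iteration can converge to a point that is not Clarke stationary, and repairs it by randomization. These results concern other algorithms. We know of no earlier correction or alternative proof of [XZ, Theorem 3].

**Notations.** We write $\mathcal B(x,\epsilon)$ for the open Euclidean ball, $d(x,S)$ for the distance to a set, and $p_A$ for the subvector of $p$ indexed by $A$. The complement of $A$ in $\{1,\dots,m\}$ is $A^C$.

## 2 Problem Statement

Let $P(x)$ be the lower-level problem in (1), where $p$ has $m$ components. The assumptions of [XZ] are in force throughout.

**Assumption 1.** The data $f,g,p,q$ are of class $C^2$.

**Assumption 2.** For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex, each $p_j(x,\cdot)$ is convex, and $q(x,\cdot)$ is affine.

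**Assumption 3.** Every $P(x)$ has a solution. At that solution, the $y$-gradients of the equality constraints and the active inequality constraints are linearly independent (LICQ).

Put $\mathcal L=g+\lambda^\top p+\xi^\top q$. The KKT conditions are necessary under LICQ and sufficient under convexity. Strong convexity and LICQ therefore give $P(x)$ exactly one KKT triple $z(x)=(y^*(x),\lambda(x),\xi(x))$. Set $\pi_j(x)=p_j(x,y^*(x))$ and

$$
J(x)=\{j:\pi_j(x)=0\},\qquad J^+(x)=\{j:\lambda_j(x)>0\},\qquad J^0(x)=J(x)\setminus J^+(x).
$$

**Definition 1.** An index set $A$ is *admissible* at $x$ if $J^+(x)\subseteq A\subseteq J(x)$, that is, if

$$
\pi_j(x)=0\ \ (j\in A),\qquad \lambda_j(x)=0\ \ (j\notin A). \tag{2}
$$

The *region* $U_A$ is the interior of $\{x:J^+(x)=A\}$. The set $A$ is *essential* at $x$ if $x\in\overline{U_A}$. We write $\mathcal A(x)$ and $\mathcal E(x)$ for the families of admissible and essential sets.

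## 3 Smooth Pieces and Gradients of $y^*(x)$

For an index set $A$, evaluate at $(x,z(x))$ the matrices

$$
M^A=\begin{bmatrix}\nabla_y^2\mathcal L&\nabla_yp_A^\top&\nabla_yq^\top\\ \nabla_yp_A&0&0\\ \nabla_yq&0&0\end{bmatrix},\qquad
N^A=\begin{bmatrix}\nabla^2_{xy}\mathcal L\\ \nabla_xp_A\\ \nabla_xq\end{bmatrix}.
$$

When $M^A(x)$ is nonsingular, let $w^A(x)$ consist of the first $d_y$ rows of $-M^A(x)^{-1}N^A(x)$. The representative gradient that [XZ] attaches to $A$ is

$$
v^A(x)=\nabla_xf(x,y^*(x))+w^A(x)^\top\nabla_yf(x,y^*(x)). \tag{3}
$$

**Theorem 1.** *Fix $\bar x$.*

*(i) The map $z$ is continuous. Consequently, for $x$ near $\bar x$,*

$$
J^+(\bar x)\subseteq J^+(x)\subseteq J(x)\subseteq J(\bar x). \tag{4}
$$

*(ii) Let $A\in\mathcal A(\bar x)$. Near $\bar x$, the function $v^A$ is defined and continuous, and there is a $C^1$ map $z^A$ such that $z^A(x)=z(x)$ whenever $A\in\mathcal A(x)$. If $y^A$ is its first block and $\Phi^A(x)=f(x,y^A(x))$, then $\nabla\Phi^A(\bar x)=v^A(\bar x)$.*

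*(iii) We have $\emptyset\ne\mathcal E(x)\subseteq\mathcal A(x)$ for all $x$, and $\mathcal E(x)\subseteq\mathcal E(\bar x)$ for $x$ near $\bar x$.*

The theorems and propositions are proved in the Appendix.

## 4 The Gradient Approximation Method

### 4.1 Clarke Subdifferential of $\Phi$

For locally Lipschitz $\Phi$, the Clarke subdifferential $\bar\partial\Phi(x)$ is the convex hull of all limits of $\nabla\Phi(u)$ along sequences of differentiability points $u\to x$. The set $\bar\partial_\epsilon\Phi(x)$ is the convex hull of the union of $\bar\partial\Phi(u)$ over $u\in\mathcal B(x,\epsilon)$.

**Proposition 1.** *The maps $z$ and $\Phi$ are locally Lipschitz, and $\nabla\Phi=v^A$ on $U_A$. For every $\bar x$,*

$$
\bar\partial\Phi(\bar x)=\operatorname{conv}\{v^A(\bar x):A\in\mathcal E(\bar x)\}. \tag{5}
$$

*Given $\eta>0$, all $x,u$ close enough to $\bar x$ satisfy*

$$
\Phi(u)-\Phi(x)\le\max_{A\in\mathcal E(\bar x)}\langle v^A(\bar x),u-x\rangle+\eta\|u-x\|. \tag{6}
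$$

Using all admissible sets gives a possibly larger hull,

$$
D(\bar x)=\operatorname{conv}\{v^A(\bar x):A\in\mathcal A(\bar x)\}\supseteq\bar\partial\Phi(\bar x).
$$

### 4.2 Clarke Subdifferential Approximation

The method works with a finite set $G(x,\epsilon)$. Three rules for forming it appear in [XZ].

- **(S) Smooth ball.** If $y^*$ is $C^1$ on $\mathcal B(x,\epsilon)$, take the single vector $\nabla\Phi(x)$.
- **(E) Exact index sets.** Take all $v^A(x)$ with $\bigcap_uJ^+(u)\subseteq A\subseteq\bigcup_uJ^+(u)$, where $u$ ranges over $\mathcal B(x,\epsilon)$.
- **(T) Thresholds.** Take all $v^A(x)$ with $I_+\subseteq A\subseteq I_-^C$, where $I_+=\{j:\lambda_j(x)>l_{\lambda_j}\epsilon\}$ and $I_-=\{j:\pi_j(x)<-l_{p_j}\epsilon\}$.

In (T), we require only that the numbers $l_{\lambda_j},l_{p_j}$ be at least a fixed $\delta>0$ and stay bounded for bounded $x$. In [XZ] they equal $\delta$ plus the norm of a gradient of $\lambda_j$ or $\pi_j$ at or near $x$. This choice qualifies because $z$ is locally Lipschitz. When the threshold test for differentiability in [XZ] passes, $I_+=I_-^C=J(x)$. Rule (T) then returns just $\nabla\Phi(x)$, so it includes that branch of their algorithm.

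We skip any $A$ for which $M^A(x)$ is singular. The formula in [XZ] is undefined in that case, so this convention only extends the algorithm.

Xu and Zhu motivate (E) by viewing each $A$ as the label of a piece of the ball. Some labels may have no piece. The corrected rule omits them.

- **(R) Regions.** Take all $v^A(x)$ with $U_A\cap\mathcal B(x,\epsilon)\ne\emptyset$.

Rule (R) selects a subset of the vectors of (E). The two rules agree when every label in (E) has a region meeting the ball. Both need information about the whole ball, and we make no claim about the cost of obtaining it.

**Proposition 2.** *Fix $\bar x$ and $\eta>0$. The following hold under each of the four rules.*

*(i) For every $\epsilon>0$ and all $x$ close enough to $\bar x$,*

$$
\bar\partial\Phi(\bar x)\subseteq\operatorname{conv}G(x,\epsilon)+\mathcal B(0,\eta).
$$

*(ii) For all $(x,\epsilon)$ close enough to $(\bar x,0)$,*

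$$
\operatorname{conv}G(x,\epsilon)\subseteq D(\bar x)+\mathcal B(0,\eta).
$$

*Under (R) and (S), the set $D(\bar x)$ can be replaced by either $\bar\partial\Phi(\bar x)$ or $\bar\partial_\epsilon\Phi(x)$.*

Taking $x=\bar x$ in (i) shows that $G$ is never empty.

### 4.3 The Algorithm and Its Convergence

With zero tolerances, the stopping test of [XZ] is never met, since $\epsilon_k>0$. The iteration is then as follows.

**Algorithm 1.** Choose $x^0$, numbers $\epsilon_0,\nu_0>0$, and $\beta,\gamma,\theta_\epsilon,\theta_\nu\in(0,1)$. For $k=0,1,\dots$:

1. Let $g^k$ be the point of least norm in $\operatorname{conv}G(x^k,\epsilon_k)$.
2. If $\|g^k\|\le\nu_k$, take a *null step*: set $t_k=0$, $\nu_{k+1}=\theta_\nu\nu_k$ and $\epsilon_{k+1}=\theta_\epsilon\epsilon_k$.
3. Otherwise keep both parameters, and let $t_k$ be the largest $t\in\{\gamma,\gamma^2,\dots\}$ with
$$
\Phi(x^k-tg^k)<\Phi(x^k)-\beta t\|g^k\|^2. \tag{7}
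$$
4. Set $x^{k+1}=x^k-t_kg^k$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\Phi$ be bounded below. Run Algorithm 1 with any of the four rules, which may vary with $k$. Then:*

*(i) Every line search has a solution $t_k$.*

*(ii) $\nu_k\to0$ and $\epsilon_k\to0$.*

*(iii) $\liminf_k d(0,\operatorname{conv}G(x^k,\epsilon_k))=0$.*

*(iv) Let $\bar x$ be a limit point of $\{x^k\}$. Then $0\in D(\bar x)$. If only (R) and (S) are used, then*

$$
0\in\bar\partial\Phi(\bar x)\qquad\text{and}\qquad\liminf_k d(0,\bar\partial_{\epsilon_k}\Phi(x^k))=0.
$$

For the unmodified rules, the next proposition identifies cases in which $0\in D(\bar x)$ is already Clarke stationarity. It is not used to prove Theorem 2.

**Proposition 3.** *Let $J=J(\bar x)$. Let $\Lambda$ consist of the rows of $-M^J(\bar x)^{-1}N^J(\bar x)$ that belong to the multipliers $\lambda_j$, $j\in J^0(\bar x)$. If $\Lambda$ is zero or has full row rank, then $D(\bar x)=\bar\partial\Phi(\bar x)$. In particular, equality holds whenever $|J^0(\bar x)|\le1$.*

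**Remark 1.** For rule (T), the conclusion $0\in D(\bar x)$ cannot be improved. That rule uses every admissible set, so $0\in D(x^0)$ forces $g^k=0$ and $x^k=x^0$ for all $k$. As $x^0$ varies, the limit points therefore form exactly the set $\{x:0\in D(x)\}$.

## 5 Counterexamples

Both examples have $d_x=1$ and the lower-level problem

$$
\min_{y\in\mathbb R^m}\{\tfrac12\|y\|^2:\ x-y_j\le0,\ j=1,\dots,m\}.
$$

Assumptions 1–3 hold, and $y_j^*(x)=\lambda_j(x)=\max(x,0)$. The vector $w^A$ is the indicator vector of $A$. The parameters of the algorithm are arbitrary.

**Example 1 (the printed part (iii) fails under every rule).** Let $m=1$ and $f=2y-x$, so that $\Phi(x)=|x|$. Every $G$ is a subset of $\{-1,1\}$, and hence $g^k\in\{-1,0,1\}$. Each step is therefore $0$ or $\pm\gamma^i$. Choose $x^0$ outside the countable additive group generated by $\gamma,\gamma^2,\dots$. Then no iterate is zero, and $d(0,\bar\partial\Phi(x^k))=1$ for all $k$.

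The proof in [XZ] breaks where it passes from $\bar\partial_{\epsilon_k}\Phi(x^k)$ to $\bar\partial\Phi(x^k)$.

**Example 2 (the printed part (iv) fails under (E) and (T)).** Let $m=2$, $x^0=0$ and

$$
f(x,y)=\tfrac12(x-1)^2+2(y_1-y_2),\qquad\text{so that}\qquad\Phi(x)=\tfrac12(x-1)^2.
$$

Rule (S) does not apply at $0$, because $y^*$ is not differentiable there. For every $\epsilon>0$, both (E) and (T) use all four subsets of $\{1,2\}$, and

$$
v^\emptyset(0)=v^{\{1,2\}}(0)=-1,\qquad v^{\{1\}}(0)=1,\qquad v^{\{2\}}(0)=-3.
$$

Thus $g^k=0$ and $x^k=0$ for all $k$, although $\bar\partial\Phi(0)=\{-1\}$.

Here $\{1\}$ and $\{2\}$ are admissible at $0$, but their regions are empty. The example also refutes [XZ, Lemma 4], which would give $D=\bar\partial\Phi$ everywhere, and [XZ, Proposition 2], which relies on it. By Proposition 3, no such example has fewer than two inequality constraints.

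## 6 Conclusion

The analysis of the gradient approximation method reduces to two inclusions. Descent follows because the computed hull nearly contains the Clarke subdifferential at a fixed point, and every rule ensures this. Clarke stationarity follows when the hull contains nothing more in the limit. The original rules can violate this second inclusion, and discarding index sets that have no region in the ball restores it.

## Appendix: Proof and Analysis

### A.1 Proof of Theorem 1

(i) Let $J=J(\bar x)$. By LICQ and the implicit function theorem, the equations $p_J=0$, $q=0$ have a continuous solution $\hat y(x)$ near $\bar x$ with $\hat y(\bar x)=y^*(\bar x)$. The other inequalities stay strict, so $\hat y(x)$ is feasible and $g(x,y^*(x))\le g(x,\hat y(x))$. Strong convexity then gives

$$
\|y^*(x)-\hat y(x)\|\le\tfrac2\mu\|\nabla_yg(x,\hat y(x))\|.
$$

Hence $y^*$ is bounded near $\bar x$. Any cluster point of $y^*(x)$ as $x\to\bar x$ is feasible for $P(\bar x)$ and has value at most $g(\bar x,y^*(\bar x))$, so it equals $y^*(\bar x)$. Thus $y^*$ is continuous.

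Near $\bar x$ we now have $\lambda_j=0$ for $j\notin J$. The equation $\nabla_y\mathcal L=0$ is then a linear system for $(\lambda_J,\xi)$ with continuous coefficients and full column rank. Its solution is continuous.

(ii) Write $H=\nabla_y^2\mathcal L$ and $B=\nabla_y(p_A,q)$ at $(\bar x,z(\bar x))$. The matrix $H$ is positive definite because $\lambda\ge0$, and $B$ has independent rows. If $Ha+B^\top b=0$ and $Ba=0$, then $a^\top Ha=0$, so $a=0$ and $b=0$. Thus $M^A(\bar x)$ is nonsingular. By (i), $v^A$ is defined and continuous nearby.

Consider the $C^1$ system

$$
F^A(x,y,\lambda_A,\xi):=\big(\nabla_yg+\nabla_yp_A^\top\lambda_A+\nabla_yq^\top\xi,\ \ p_A,\ \ q\big)=0.
$$

By (2), $z(x)$ solves it whenever $A\in\mathcal A(x)$. At $(\bar x,z(\bar x))$, its Jacobians in $(y,\lambda_A,\xi)$ and in $x$ are $M^A(\bar x)$ and $N^A(\bar x)$. The implicit function theorem gives a locally unique $C^1$ solution $z^A$, which we complete by setting $\lambda_j=0$ for $j\notin A$. It satisfies $\nabla y^A(\bar x)=w^A(\bar x)$, so $\nabla\Phi^A(\bar x)=v^A(\bar x)$. Local uniqueness and continuity of $z$ give $z(x)=z^A(x)$ for nearby $x$ with $A\in\mathcal A(x)$.

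(iii) In any nonempty open set, choose a point that maximizes $|J^+|$. By (4), $J^+$ is constant near that point, so the point lies in a region. The regions therefore have dense union. As there are finitely many, their closures cover $\mathbb R^{d_x}$, and $\mathcal E(x)\ne\emptyset$.

Condition (2) holds on $U_A$ and hence on its closure, so $\mathcal E(x)\subseteq\mathcal A(x)$. Finally, some neighborhood of $\bar x$ misses the finitely many closed sets $\overline{U_A}$ with $A\notin\mathcal E(\bar x)$. ∎

### A.2 Proofs of Propositions 1 and 2

**Lemma 1.** *Let $h$ be continuous on $[0,1]$. Suppose that at each point it agrees with one of finitely many differentiable functions $h_i$, each satisfying $h_i'\le c$ on $[0,1]$. Then $h(1)-h(0)\le c$.*

*Proof.* Let $s$ be the largest point with $h(s)-h(0)\le cs$, and suppose $s<1$. A single $h_i$ agrees with $h$ along a sequence $s'\downarrow s$, and hence also at $s$. Then $h(s')-h(s)\le c(s'-s)$, which contradicts the choice of $s$. ∎

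*Proof of Proposition 1.* By Theorem 1, at each point of a small ball around $\bar x$, the map $z$ agrees with some $z^A$, $A\in\mathcal E(\bar x)$. Shrink the ball so that these $z^A$ have bounded derivatives and $\|\nabla\Phi^A-v^A(\bar x)\|\le\eta$ on it. Lemma 1, applied to $\Phi$ on the segment from $x$ to $u$, gives (6). Applied to the coordinates of $\pm z$, it shows that $z$, and hence $\Phi$, is locally Lipschitz.

If $\bar x\in U_A$, then $\Phi=\Phi^A$ near $\bar x$. Thus $\nabla\Phi=v^A$ on $U_A$. For general $\bar x$ and $A\in\mathcal E(\bar x)$, letting $x\to\bar x$ within $U_A$ gives $v^A(\bar x)\in\bar\partial\Phi(\bar x)$.

Conversely, (6) shows that every limit $v$ of gradients at points tending to $\bar x$ satisfies $\langle v,e\rangle\le\max_{A\in\mathcal E(\bar x)}\langle v^A(\bar x),e\rangle$ for all $e$. By separation, $v$ lies in the right side of (5). ∎

*Proof of Proposition 2.* The right sides of the inclusions are convex, so it suffices to treat the generators of the left sides.

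(i) Let $A\in\mathcal E(\bar x)$ and $\|x-\bar x\|<\epsilon$. The ball $\mathcal B(x,\epsilon)$ is a neighborhood of $\bar x$, so it meets $U_A$. Hence (R) and (E) both use $A$.

For $x$ near $\bar x$, condition (2) at $\bar x$ gives $\lambda_j(x)\le\delta\epsilon$ for $j\notin A$ and $\pi_j(x)\ge-\delta\epsilon$ for $j\in A$. Hence (T) also uses $A$. Since $v^A(x)\to v^A(\bar x)$, the claim for these three rules follows from (5).

If (S) applies at some $x$ with $\|x-\bar x\|<\epsilon$, then $\Phi$ is $C^1$ near $\bar x$. The claim is then the continuity of $\nabla\Phi$ at $\bar x$.

(ii) Let $(x,\epsilon)$ be near $(\bar x,0)$. Under (E), apply (4) throughout $\mathcal B(x,\epsilon)$. Under (T), the thresholds tend to zero, so $J^+(\bar x)\subseteq I_+$ and $J(\bar x)^C\subseteq I_-$. In both cases every set $A$ used is admissible at $\bar x$. Thus $v^A(x)$ is within $\eta$ of $v^A(\bar x)\in D(\bar x)$.

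Under (R), each set $A$ used has a point $u\in U_A\cap\mathcal B(x,\epsilon)$, so $A\in\mathcal E(u)\subseteq\mathcal E(\bar x)$. By continuity, $v^A(x)$ is within $\eta$ of both $v^A(\bar x)\in\bar\partial\Phi(\bar x)$ and $v^A(u)=\nabla\Phi(u)\in\bar\partial_\epsilon\Phi(x)$.

Under (S), formula (5) gives $\nabla\Phi(x)=v^A(x)$ for any $A\in\mathcal E(x)$. This is one of the vectors of (R). ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Fix $\bar x$ and $\epsilon,\sigma>0$. There is $r>0$ with the following property. If $\|x-\bar x\|<r$ and the least-norm point $\hat g$ of $\operatorname{conv}G(x,\epsilon)$ has $\|\hat g\|\ge\sigma$, then*

$$
\Phi(x-t\hat g)<\Phi(x)-\beta t\|\hat g\|^2\qquad\text{whenever }0<t\|\hat g\|<r.
$$

*Proof.* Put $\eta=(1-\beta)\sigma/3$. Choose $r$ so that (6) and Proposition 2(i), for all four rules, hold on $\mathcal B(\bar x,2r)$. The least-norm property gives $\langle v,\hat g\rangle\ge\|\hat g\|^2$ for $v\in\operatorname{conv}G(x,\epsilon)$. Hence $\langle v,\hat g\rangle\ge\|\hat g\|^2-\eta\|\hat g\|$ for $v\in\bar\partial\Phi(\bar x)$. By (5) and (6),

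$$
\Phi(x-t\hat g)-\Phi(x)\le-t\|\hat g\|^2+2\eta t\|\hat g\|<-\beta t\|\hat g\|^2. \qquad ∎
$$

*Proof of part (i).* Apply Lemma 2 with $\bar x=x=x^k$, $\epsilon=\epsilon_k$ and $\sigma=\nu_k$. Every small $t>0$ satisfies (7).

*Proof of parts (ii) and (iii).* Null steps do not move the iterate. Summing (7) over the other steps gives

$$
\sum_k\|g^k\|\,\|x^{k+1}-x^k\|\le\frac{\Phi(x^0)-\inf\Phi}{\beta}<\infty. \tag{8}
$$

Suppose there are only finitely many null steps. For large $k$, the parameters $\epsilon_k=\epsilon$ and $\nu_k=\sigma$ are then constant, and $\|g^k\|>\sigma$. By (8), the step lengths $t_k\|g^k\|$ are summable. Hence $x^k$ converges to some $\bar x$, and $t_k\to0$.

Take $r$ from Lemma 2. For large $k$ we have $\|x^k-\bar x\|<r$, $t_k<\gamma$ and $(t_k/\gamma)\|g^k\|<r$. The larger trial step $t_k/\gamma$ then satisfies (7), which contradicts the choice of $t_k$.

So there are infinitely many null steps, which proves (ii). At each of them $\|g^k\|\le\nu_k$, so $\liminf_k\|g^k\|=0$. This is (iii).

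*Proof of part (iv).* We first show that $(x^k,g^k)\to(\bar x,0)$ along a subsequence. If not, there are $r>0$ and $k_0$ such that $\|g^k\|\ge r$ whenever $k\ge k_0$ and $x^k\in\mathcal B(\bar x,r)$.

Choose $k_1\ge k_0$ such that $\|x^{k_1}-\bar x\|<r/2$ and the tail of (8) from $k_1$ is less than $r^2/2$. From $k_1$ on, the steps that start in $\mathcal B(\bar x,r)$ have total length less than $r/2$. The iterates therefore never leave this ball. Hence $\|g^k\|\ge r$ for all $k\ge k_1$, which contradicts (iii).

Along the subsequence, $(x^k,\epsilon_k)\to(\bar x,0)$, so Proposition 2(ii) gives $d(g^k,D(\bar x))\to0$. Since $g^k\to0$ and $D(\bar x)$ is closed, $0\in D(\bar x)$.

Under (R) and (S), the same proposition gives $d(g^k,\bar\partial\Phi(\bar x))\to0$ and $d(g^k,\bar\partial_{\epsilon_k}\Phi(x^k))\to0$ along the subsequence. The set $\bar\partial\Phi(\bar x)$ is closed by (5), and both remaining claims follow. ∎

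### A.4 Proof of Proposition 3

Write $J^0=J^0(\bar x)$ and $W=-M^J(\bar x)^{-1}N^J(\bar x)$. Let $A\in\mathcal A(\bar x)$, so that $J\setminus A\subseteq J^0$.

Suppose $\Lambda=0$. Deleting from $W$ the zero rows belonging to $J\setminus A$ gives a solution of $M^AW'=-N^A$ at $\bar x$. Thus $v^A(\bar x)=v^J(\bar x)$. The set $D(\bar x)$ is a single point, so it equals its nonempty subset $\bar\partial\Phi(\bar x)$.

Suppose $\Lambda$ has full row rank. Consider the map $\Psi(x,y,\lambda_J,\xi)=(F^J,\lambda_{J^0})$, which vanishes at $(\bar x,z(\bar x))$. There the derivative of $F^J$ is onto, with kernel $\{(e,We):e\in\mathbb R^{d_x}\}$. On this kernel the derivative of $\lambda_{J^0}$ is $e\mapsto\Lambda e$, which is also onto. So $\Psi$ has surjective derivative, and the implicit function theorem gives it a continuous local right inverse.

For small $s>0$, we can therefore solve $\nabla_y\mathcal L=0$ and $q=0$, with $\lambda_j=0$ for $j\notin J$, together with

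$$
p_A=0,\qquad \lambda_j=s\ \ (j\in A\cap J^0),\qquad p_j=-s,\ \ \lambda_j=0\ \ (j\in J\setminus A).
$$

The solutions $(x_s,z_s)$ tend to $(\bar x,z(\bar x))$ as $s\downarrow0$. For small $s$, the strict inequalities $\lambda_j>0$ for $j\in J^+(\bar x)$ and $p_j<0$ for $j\notin J$ persist. Thus $z_s$ is the KKT triple of $P(x_s)$, and $J^+(x_s)=J(x_s)=A$. By (4), $x_s\in U_A$. Every admissible set is therefore essential at $\bar x$, and (5) gives $D(\bar x)=\bar\partial\Phi(\bar x)$.

Finally, a matrix with at most one row is zero or has full row rank. ∎
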